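# A Descent-Free Proof and a Corrected Step Size for the FedCGNM Convergence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCGNM (Park et al., 2026) counters class imbalance in federated learning by normalizing one momentum vector per group of classes. Its convergence theorem makes two assertions: a bound on the average squared gradient norm, and an $\mathcal O((1+V_T)T^{-1/2})$ rate at step size $\eta=\mathcal O(T^{-1/2})$, where $V_T$ measures changes in the sampling rates. We prove the bound, with its original constants, from one short recursion and no descent argument. A single one of its four terms already bounds the squared gradient norm at every round, almost surely. The second assertion cannot be proved as printed, because a two-dimensional quadratic satisfies all the assumptions and violates it. We prove the same rate at step size $\eta=\Theta(T^{-1/4})$, without the original alignment assumption.

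## 1. Introduction

When the labels in a federation are long-tailed, frequent classes dominate the gradient and rare classes are learned poorly. FedCGNM (Park et al., 2026) lets each client split its classes into groups and move along a sum of normalized group momenta. Clients also resample their data at rates that may change between rounds. Theorem 3.6 of that paper is the convergence guarantee for this procedure.

The original proof, which is the only one we know of, uses three lemmas and a corollary. It compares normalized with unnormalized momentum errors, inserts the comparison into a descent inequality, splits a cross term by Young's inequality, and telescopes a changing objective.

Most of these steps can be removed. The theorem's alignment assumption keeps each momentum away from the scaled gradient that it estimates. It follows that the gradient is at most a fixed multiple of the estimation error, so a bound on this error is already a bound on the gradient.

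This argument applies even at the initial point, so the resulting bound cannot express progress. Indeed, its coefficients depend on the step size, and the original passage from the bound to a rate overlooks this dependence. We establish three results.

1. **A short proof of the bound.** We obtain the original inequality, with the same constants, as a consequence of a stronger pathwise statement (Theorem 3.6).

2. **A counterexample to the printed step size.** With $\eta=\mathcal O(T^{-1/2})$, the gradient can stay bounded away from zero for all $T$ rounds (Proposition 3.7). This clause is the only part of the original theorem that we do not prove.

3. **The claimed rate under fewer assumptions.** With $\eta=\Theta(T^{-1/4})$, the rate $\mathcal O((1+V_T)T^{-1/2})$ holds, and no alignment condition is needed (Theorem 3.8).

## 2. Related Works

**Normalized Momentum.** The algorithm, assumptions and target inequality are due to Park et al. (2026). Two ingredients of our first proof have counterparts there. The elementary lower bounds on the momentum error occur inside the proof of their Lemma A.1, and our upper bound is a slightly sharper version of their Lemma A.3 at the last local step. We derive the upper bound from a one-step error recursion, a standard device used, for example, by Cutkosky and Mehta (2020). What is new is that the two bounds can be played against each other directly. We prove both in full.

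**Biased Updates.** The map $m\mapsto m/(\|m\|+\delta)$ has been studied as an alternative to clipping (Yang et al., 2022; Shulgin et al., 2025). Koloskova et al. (2023) show that the bias of clipping is small when the threshold is large relative to the noise, and we use the analogous effect for $\delta$. Our proof of the rate writes a round as an effective step size times an averaged direction, as in Wang et al. (2020). It then follows the descent argument for biased gradients of Ajalloeian and Stich (2020), and accounts for changing sampling rates as Park et al. do. Takezawa et al. (2025) show that bias from a nonlinear local update can prevent federated convergence. Our counterexample has a different cause: the steps are too short.

## 3. Methodology

There are $K$ clients with weights $p_k\ge0$ summing to one. For sampling rates $r=(r_1,\dots,r_K)$, the objective is $f(x;r)=\sum_kp_kf_k(x;r_k)$, where $f_k(\cdot;r_k)$ is the expected loss on the resampled data of client $k$. Write $f^{(t)}=f(\cdot;r^{(t)})$ and $f_k^{(t)}=f_k(\cdot;r_k^{(t)})$. A partition of the classes into $H$ groups gives $f_k^{(t)}=\sum_{h=1}^Hf_{k,h}^{(t)}$.

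The model $x^{(t)}$, the rates $r^{(t)}$ and the groups are determined by the history before round $t$. We write $\mathbb E_t$ for expectation conditional on that history.

### 3.1 The FedCGNM Update

Fix $c,\delta>0$ and a step size $0<\eta<1/c$, and set $\beta=1-c\eta$. In round $t$, client $k$ starts from $x_k^{(t,0)}=x^{(t)}$ and $m_{k,h}^{(t,0)}=0$. For $i=1,\dots,E$, it draws stochastic group gradients $g_{k,h}^{(t,i)}$ at $x_k^{(t,i-1)}$ and sets

$$
m_{k,h}^{(t,i)}=\beta m_{k,h}^{(t,i-1)}+(1-\beta)g_{k,h}^{(t,i)},\qquad
x_k^{(t,i)}=x_k^{(t,i-1)}-\eta\sum_{h=1}^H\frac{m_{k,h}^{(t,i)}}{\|m_{k,h}^{(t,i)}\|+\delta}.
\tag{1}
$$

The next global model is $x^{(t+1)}=\sum_kp_kx_k^{(t,E)}$. We use the notation

$$
\alpha_i=1-\beta^i,\qquad A=\frac1E\sum_{i=1}^E\alpha_i,\qquad
V_T=\sum_{t=1}^{T-1}\sum_kp_k\,\mathbb E\bigl|r_k^{(t)}-r_k^{(t-1)}\bigr|,
$$

and $\Delta_0=\mathbb Ef^{(0)}(x^{(0)})-f_{\inf}$, where $f_{\inf}$ is a finite lower bound on $f$. The original $V_T$ has one more nonnegative boundary term, so our upper bounds hold for it as well.

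### 3.2 Theoretical Convergence Analysis

We number the assumptions as Park et al. (2026) do and state them in the form their proof uses.

**Assumption 3.1 (Smoothness).** The client objectives $f_k^{(t)}$ and the group objectives $f_{k,h}^{(t)}$ have $L$-Lipschitz gradients.

**Assumption 3.2 (Pathwise boundedness).** For all $t,k,h$, we have $\|\nabla f_{k,h}^{(t)}(x^{(t)})\|\le G$.

**Assumption 3.3 (Unbiasedness and bounded variance).** Given the history before local step $i$, the vector $g_{k,h}^{(t,i)}$ has mean $\nabla f_{k,h}^{(t)}(x_k^{(t,i-1)})$ and variance at most $\sigma^2$.

**Assumption 3.4 (Lipschitz dependence on the rates).** For all $x,r,r'$, we have $|f(x;r)-f(x;r')|\le L_r\sum_kp_k|r_k-r_k'|$.

**Assumption 3.5 (Alignment gap).** For some $\gamma\in(0,1]$ and $\kappa>0$, every pair $u=\nabla f_{k,h}^{(t)}(x^{(t)})$, $m=m_{k,h}^{(t,i)}$ with $1\le i\le E$ satisfies

$$
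\langle u,m\rangle\le(1-\gamma)\|u\|\|m\|\qquad\text{or}\qquad\bigl|\|m\|-\alpha_i\|u\|\bigr|\ge\kappa .
$$

The original paper prints Assumptions 3.1 and 3.3 for clients and applies them to groups in its Lemma A.3. It prints Assumption 3.4 with $\|r-r'\|$ and applies the weighted form above in its Lemma A.4. Appendix B discusses the printed forms.

The constants of the original proof depend on a free parameter $\alpha\in(0,2A)$. They are

$$
D_0=A-\frac\alpha2,\qquad D_1=\frac{EH^2L}{2D_0},\qquad
D_2=\frac{\rho EH^2}{\alpha D_0}\bigl(2c^2\sigma^2+EH^2L^2\bigr),
$$

where $\rho=\max\bigl\{\tfrac2\gamma\max\{1,\delta^{-2}\},\,(G+1)^2/\kappa^2\bigr\}$.

**Theorem 3.6.** *Under Assumptions 3.1–3.3 and 3.5, for every $\alpha\in(0,2A)$ and every round $t$,*

$$
\|\nabla f^{(t)}(x^{(t)})\|^2\le\tfrac12D_2\eta^2\qquad\text{almost surely.}
\tag{2}
$$

*In particular, the bound of Park et al. (2026) holds:*

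$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f^{(t)}(x^{(t)})\|^2
\le\frac{\Delta_0}{\eta D_0ET}+D_1\eta+D_2\eta^2+\frac{L_rV_T}{\eta D_0ET}.
\tag{3}
$$

The proof is in Appendix A.2. It involves no function values, and the only property of normalization it uses is that a normalized vector has length at most one.

### 3.3 Choice of the Step Size

The original theorem goes on to assert that $\eta=\mathcal O(T^{-1/2})$ gives

$$
\min_{t<T}\mathbb E\|\nabla f^{(t)}(x^{(t)})\|^2\le\mathcal O(T^{-1/2})+\mathcal O(V_TT^{-1/2}).
\tag{4}
$$

Substituting $\eta=\eta_0T^{-1/2}$ in (3) would give (4) if $D_0,D_1,D_2$ were independent of $\eta$. The original proof seeks to arrange this by taking $\alpha=2A-C>0$ for a constant $C$. However, $A\le cE\eta$, so no fixed $C>0$ is admissible as $\eta\to0$. In fact, $\alpha D_0\le A^2/2$ implies $D_2\eta^2\ge4\rho H^2\sigma^2/E$ for every step size. The next result shows that no other argument can close this gap.

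**Proposition 3.7.** *Fix any $K,H,E,c,\delta$. There is a problem on $\mathbb R^2$, independent of $\eta$ and $T$, with the following property. Whenever $cE\eta\le\frac12$ and $cE^2\eta^2/\delta\le\frac12$, Assumptions 3.1–3.5 hold with $L=G=\kappa=1$, $\sigma^2=4E$, $L_r=0$ and $\gamma=\frac14$, and every trajectory satisfies*

$$
\|\nabla f^{(t)}(x^{(t)})\|^2\ge\exp\bigl(-4cE^2\eta^2t/\delta\bigr)\qquad\text{for all }t\ge 0.
$$

Take constant sampling rates, so that $V_T=0$, and any $\eta\le\eta_0T^{-1/2}$. For all large $T$, the left side of (4) is at least $\exp(-4cE^2\eta_0^2/\delta)$, while the right side tends to zero. Thus the printed step-size clause is false. For the same reason, (3) cannot hold with any coefficients that are independent of $\eta$ and $T$.

The cause is the momentum reset. Starting from zero with $1-\beta=c\eta$, a momentum only reaches size $\mathcal O(\eta)$ in $E$ steps. The denominator in (1) is then close to $\delta$, and a round acts as a gradient step with step size of order $\eta^2$. It is therefore $\eta^2$ that should have order $T^{-1/2}$.

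**Theorem 3.8.** *Let Assumptions 3.1–3.4 hold. Define the following constants, which do not depend on $\eta$ or $T$:*

$$
M=H\Bigl(G+\frac{LHE}{c}+\sigma\Bigr),\qquad B=E\Bigl(LH+\frac{cM^2}{\delta}\Bigr),\qquad D=B^2+\frac{cE^2LM^2}{\delta}.
$$

*Then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f^{(t)}(x^{(t)})\|^2\le\frac{2\delta(\Delta_0+L_rV_T)}{cE\eta^2T}+D\eta^2 .
\tag{5}
$$

*In particular, $\eta=\eta_0T^{-1/4}$ gives the rate (4).*

Inequality (5) has the form (3), with $(D_0,D_1,D_2)$ replaced by $(c\eta/(2\delta),0,D)$. Its proof, in Appendix A.4, is independent of Theorem 3.6.

## 4. Conclusion

The FedCGNM inequality follows from a lower and an upper bound on a single momentum error. With its original constants it holds at every round and does not imply convergence. The intended rate is nevertheless attainable without the alignment assumption, once the step size is changed from order $T^{-1/2}$ to order $T^{-1/4}$. These conclusions concern the regime $\beta=1-c\eta$ of the theorem. They do not bear on the experiments of Park et al., in which $\beta$ is tuned separately.

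## A. Proofs

### A.1 Supplementary Facts

Each local step has length at most $\eta H$. By Assumption 3.1, for $\phi=f_{k,h}^{(t)}$ or $\phi=f_k^{(t)}$ and $0\le i\le E$,

$$
\|\nabla\phi(x_k^{(t,i)})-\nabla\phi(x^{(t)})\|\le b:=LHE\eta .
\tag{6}
$$

Appendices A.3 and A.4 also use the explicit solution of the momentum recursion. With $w_{ij}=c\eta\beta^{i-j}$ and $1\le i\le E$,

$$
m_{k,h}^{(t,i)}=\sum_{j=1}^iw_{ij}\,g_{k,h}^{(t,j)},\qquad \sum_{j=1}^iw_{ij}=\alpha_i\in[c\eta,\,cE\eta].
\tag{7}
$$

### A.2 Proof of Theorem 3.6

Fix $t,k,h$. Let $u=\nabla f_{k,h}^{(t)}(x^{(t)})$, abbreviate $m_i=m_{k,h}^{(t,i)}$ and $g_i=g_{k,h}^{(t,i)}$, and define the error $e_i=m_i-\alpha_iu$.

**(1) The error is small.** We have $e_0=0$ and $e_i=\beta e_{i-1}+(1-\beta)(g_i-u)$. Given the history before step $i$, the vector $g_i-u$ has variance at most $\sigma^2$, and its mean has norm at most $b$ by (6). Separating mean from variance and using convexity of $\|\cdot\|^2$ gives

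$$
\mathbb E_t\|e_i\|^2\le\beta\,\mathbb E_t\|e_{i-1}\|^2+(1-\beta)b^2+c^2\eta^2\sigma^2 .
$$

By induction, $\mathbb E_t\|e_i\|^2\le b^2+ic^2\eta^2\sigma^2$.

**(2) The error dominates the gradient.** Put $a=\alpha_Eu$. In the first case of Assumption 3.5,

$$
\|e_E\|^2\ge\|m_E\|^2+\|a\|^2-2(1-\gamma)\|m_E\|\|a\|\ge\gamma\|a\|^2 .
$$

In the second case, $\|e_E\|\ge\kappa$, while $\|a\|\le G$. In both cases $\|a\|^2\le\rho\|e_E\|^2$.

**Combine.** The vector $u$ is determined before round $t$, and $A\le\alpha_E$. Hence

$$
A^2\|u\|^2\le\rho\,\mathbb E_t\|e_E\|^2\le\rho E\bigl(EH^2L^2+c^2\sigma^2\bigr)\eta^2 .
$$

Since $A^2-2\alpha D_0=(A-\alpha)^2\ge0$, this gives $H^2\|u\|^2\le\frac12D_2\eta^2$. The global gradient is a weighted average of sums of $H$ such vectors $u$, so the triangle inequality yields (2). All four terms on the right of (3) are nonnegative, so (3) follows. ∎

### A.3 Proof of Proposition 3.7

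Write $x=(y,z)$, start at $x^{(0)}=(1,0)$, and use the sample loss $\ell(x;\xi)=\frac12y^2+\xi z$. Within every class at every client, let the feature $\xi$ have the law

$$
\Pr(\xi=-1)=\frac{4E}{4E+1},\qquad\Pr(\xi=4E)=\frac1{4E+1},
$$

which has mean $0$ and variance $4E$. Then $f_k(x;r_k)=\frac12y^2$ for all class frequencies and sampling rates.

If a client's groups have masses $\pi_h>0$, with $\sum_h\pi_h=1$, its group objectives are $\frac12\pi_hy^2$. At each step, each group draws one fresh sample and returns $g_h=\pi_h(y,\xi)$. Assumptions 3.1, 3.3 and 3.4 hold with the stated constants, for clients as well as groups.

**(1) Slow progress.** Put $\varepsilon=cE^2\eta^2/\delta\le\frac12$, and suppose that $Y=y^{(t)}\in(0,1]$. Let $y_i$ be the first coordinate of a client's $i$-th local iterate. We claim that $(1-i\varepsilon/E)Y\le y_i\le Y$ for $0\le i\le E$.

This is clear for $i=0$. If it holds before step $i$, then (7) places the first coordinate of the $h$-th momentum in $(0,\pi_h\alpha_iY]$. Therefore

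$$
0<y_{i-1}-y_i\le\eta\alpha_iY/\delta\le\varepsilon Y/E,
$$

which proves the claim. Averaging over clients and iterating over rounds gives

$$
1\ge y^{(t)}\ge(1-\varepsilon)^t\ge e^{-2\varepsilon t}.
$$

As $\nabla f^{(t)}(x^{(t)})=(y^{(t)},0)$, this proves the lower bound. It also verifies Assumption 3.2 with $G=1$.

**(2) Alignment gap.** The second coordinate of the $h$-th momentum is $\pi_h\sum_{j\le i}w_{ij}\xi_j$. If all $\xi_j=-1$, the sum equals $-\alpha_i$. Otherwise some $\xi_j=4E$. Since $w_{ij}\ge c\eta(1-cE\eta)\ge c\eta/2$, the sum is then at least $2cE\eta-\alpha_i\ge\alpha_i$.

In either case, the second coordinate has absolute value at least $\pi_h\alpha_i$, and the first is at most $\pi_h\alpha_i$. The group gradient lies along the first axis, so its cosine with the momentum is at most $1/\sqrt2<\frac34$. Assumption 3.5 holds with $\gamma=\frac14$. ∎

### A.4 Proof of Theorem 3.8

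**(1) Normalization is almost linear.** By (6) and Assumptions 3.2 and 3.3, each stochastic group gradient has conditional root mean square at most $G+b+\sigma$. Since $b\le LHE/c$, Minkowski's inequality gives

$$
\mathbb E_t\Bigl(\sum_h\|g_{k,h}^{(t,j)}\|\Bigr)^2\le M^2 .
\tag{8}
$$

Fix $t,k,i$, write $m_h=m_{k,h}^{(t,i)}$, and put

$$
S=\sum_h\|m_h\|,\qquad d_{k,i}=\sum_h\frac{\delta\,m_h}{\|m_h\|+\delta}.
$$

Then $\mathbb E_tS^2\le\alpha_i^2M^2$ by (7), (8) and Minkowski's inequality. Moreover,

$$
\|d_{k,i}\|\le S,\qquad\Bigl\|d_{k,i}-\sum_hm_h\Bigr\|\le\sum_h\frac{\|m_h\|^2}{\|m_h\|+\delta}\le\frac{S^2}{\delta}.
$$

By unbiasedness, (6) and (7), the vector $\mathbb E_t\sum_hm_h$ is within $\alpha_ib$ of $\alpha_i\nabla f_k^{(t)}(x^{(t)})$. Using $\alpha_i\le cE\eta$, we obtain

$$
\bigl\|\mathbb E_td_{k,i}-\alpha_i\nabla f_k^{(t)}(x^{(t)})\bigr\|\le\alpha_ib+\frac{\alpha_i^2M^2}{\delta}\le\alpha_iB\eta,
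\qquad \mathbb E_t\|d_{k,i}\|^2\le\alpha_i^2M^2 .
\tag{9}
$$

**(2) A round is a biased gradient step.** By (1), $x^{(t+1)}=x^{(t)}-sv$, where

$$
s=\frac{\eta AE}{\delta},\qquad v=\frac1{AE}\sum_{k,i}p_kd_{k,i}.
$$

Since $\sum_{k,i}p_k\alpha_i=AE$, the bounds (9) give $\|\mathbb E_tv-\nabla f^{(t)}(x^{(t)})\|\le B\eta$ and $\mathbb E_t\|v\|^2\le M^2$. Smoothness of $f^{(t)}$ and the inequality $2\langle a,a'\rangle\ge\|a\|^2-\|a-a'\|^2$ now yield

$$
\mathbb E_tf^{(t)}(x^{(t+1)})\le f^{(t)}(x^{(t)})-\frac s2\|\nabla f^{(t)}(x^{(t)})\|^2+\frac s2B^2\eta^2+\frac{Ls^2M^2}2 .
$$

**Combine.** Regrouping terms, we have

$$
\sum_{t=0}^{T-1}\bigl[f^{(t)}(x^{(t)})-f^{(t)}(x^{(t+1)})\bigr]
=f^{(0)}(x^{(0)})-f^{(T-1)}(x^{(T)})+\sum_{t=1}^{T-1}\bigl[f^{(t)}(x^{(t)})-f^{(t-1)}(x^{(t)})\bigr].
$$

By Assumption 3.4, the expectation of this expression is at most $\Delta_0+L_rV_T$. Summing the descent inequality therefore gives

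$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f^{(t)}(x^{(t)})\|^2\le\frac{2(\Delta_0+L_rV_T)}{sT}+B^2\eta^2+LM^2s .
$$

Finally, (7) shows that $cE\eta^2/\delta\le s\le cE^2\eta^2/\delta$, which proves (5). Substituting $\eta=\eta_0T^{-1/4}$ and bounding the minimum by the average gives (4). ∎

## B. Further Discussion on the Assumptions

The example in Proposition 3.7 satisfies the assumptions both as printed by Park et al. (2026) and as used in their proof. Theorem 3.8 also extends to the printed forms under ordinary mini-batch sampling, because its proof uses group-level bounds only to obtain (8).

Suppose that each step draws $n$ independent samples from the client's resampled distribution, and that $g_h$ is the contribution of group $h$ to their average gradient. Then $\sum_h\|g_h\|$ is at most the average of the $n$ sample gradient norms. A client-level variance bound of $\sigma^2$ for the batch means that one sample gradient has variance at most $n\sigma^2$. Its mean has norm at most $HG+b$, by Assumption 3.2 and client-level smoothness. Jensen's inequality therefore gives (8) with

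$$
M^2=(HG+LHE/c)^2+n\sigma^2 .
$$

If Assumption 3.4 is read with the Euclidean norm and all $p_k$ are positive, it implies our form with $L_r/\min_kp_k$ in place of $L_r$. With these two changes of constants, the proof in Appendix A.4 applies as written.
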